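# On the Price of Adaptivity in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider constrained online convex optimization (COCO) with $m$ fixed smooth constraints. Zhang, Guo and Liu obtained anytime $\mathcal O(\sqrt{V_t})$ regret and $\mathcal O(1/\delta)$ violation, where $V_t$ is the gradient variation and $\delta>0$ is the Slater margin, on which their regret constant also depends. We propose Restart-COCO, which likewise uses one constraint-gradient product and one simple projection per round. It has three guarantees: 1) its regret is $\mathcal O(\sqrt{1+V_t})$ independently of $\delta$, with violation logarithmic in $\min\{t,1/\delta,m+V_t\}$, even if $\delta=0$; 2) at the cost of a factor $\log^{\alpha}(2+V_t)$ in the regret, with $\alpha>3/2$, its violation is constant without Slater's condition; 3) a version with linearized subproblems gives logarithmic or constant *hard* violation at the same regret rates. A lower bound for randomized first-order algorithms shows that, for fixed $m$, both the logarithmic violation and the threshold $3/2$ are optimal.

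## 1 Introduction

In COCO, a learner repeatedly picks a decision $x_t$ from a simple convex set $\mathcal X_0$ and then observes a convex loss $f_t$. It competes with the best point of
$$\mathcal X=\{x\in\mathcal X_0:\ \boldsymbol g(x)\le \boldsymbol 0\}.$$
Projecting onto $\mathcal X$ can be expensive. The learner may therefore leave $\mathcal X$, provided that the accumulated violation stays small [Mahdavi *et al.*, 2012].

For smooth losses, the regret should scale with the gradient variation $V_t$, which can be much smaller than $t$. Qiu *et al.* [2023] combined such a bound with constant violation when the total variation is known in advance. The Optimistic-COCO algorithm of Zhang *et al.* [2025] removes the need for this knowledge.

Both results require a Slater margin $\delta>0$. Theorem 1 of Zhang *et al.* gives violation $\mathcal O(1/\delta)$, and its proof gives regret $\mathcal O(\sqrt{V_t}/\delta+1/\delta^2)$ for small $\delta$. These bounds deteriorate on thin feasible sets and do not cover linear equalities. This raises a question:

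*What is the smallest violation compatible with anytime gradient-variation regret when the Slater margin is small or zero?*

For fixed $m$, we answer it with matching upper and lower bounds.

| Algorithm | Regret | Violation | Slater-free | Anytime |
|---|---|---|---|---|
| [Mahdavi *et al.*, 2012] | $\sqrt T$ | $T^{3/4}$ | ✓ | ✗ |
| [Qiu *et al.*, 2023] | $\sqrt{V_T^{\max}}$ | constant depending on $\delta$ | ✗ | ✗ |
| [Zhang *et al.*, 2025] | $\sqrt{V_t}/\delta+1/\delta^2$ | $1/\delta$ | ✗ | ✓ |
| [Yu *et al.*, 2026] | $\sqrt t$ | $\sqrt t\log t$ | ✓ | ✓ |
| **Theorem 1**, $\alpha=0$ | $\sqrt{V_t}$ | $\log\min\{t,1/\delta,V_t\}$ | ✓ | ✓ |
| **Theorem 2**, $\alpha=0$ | $\sqrt{V_t}$ | $\log V_t$ (hard) | ✓ | ✓ |
| **Theorems 1 and 2**, $\alpha>3/2$ | $\sqrt{V_t}\log^\alpha V_t$ | $1$ | ✓ | ✓ |

Table 1: Orders of magnitude for fixed $m$, omitting additive constants. $V_T^{\max}$ is the variation with each term maximized over $\mathcal X_0$. Yu *et al.* allow nonsmooth, time-varying constraints.

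Our contributions are the following.

- **Algorithm design.** Restart-COCO empties its virtual queue whenever the queue reaches a fixed level. Each overflow certifies a negative contribution to the regret. We spend this credit on holding decisions for longer, which leaves time for accelerated steps on the constraints.
- **Theoretical guarantees.** The dependence of the violation on $1/\delta$ drops from linear to logarithmic, and $\delta$ disappears from the regret. The same algorithm handles $\delta=0$. It knows none of $T$, $V_T$ and $\delta$.
- **Lower bound.** Without Slater's condition, constant violation is compatible with anytime regret of order $\sqrt{V_t}\log^\alpha V_t$ if and only if $\alpha>3/2$. No logarithm is needed when the regret is tuned to a known total variation, so this loss is a price of adaptivity.

### 1.1 Related Work

**Optimism in OCO:** Gradient-variation bounds and optimistic updates were developed by Chiang *et al.* [2012] and Rakhlin and Sridharan [2013]. We treat delay as prediction error, following Flaspohler *et al.* [2021]. Holding a decision over a block and spreading computation across its rounds are known devices in projection-free learning [Garber and Kretzu, 2020; Aggarwal, 2026].

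**COCO:** The closest work is [Zhang *et al.*, 2025], whose definition of $V_t$ and unscaled view of the queue are our starting point. Yu and Neely [2020] and Guo *et al.* [2022] obtain $\mathcal O(\sqrt T)$ regret with constant violation, but solve a convex program involving $\boldsymbol g$ itself in every round. Kolev *et al.* [2023] use linearized constraints and obtain per-round violation $\mathcal O(1/\sqrt t)$. Hutchinson and Alizadeh [2025] maintain feasibility with $\mathcal O(\sqrt T)$ regret, given a strictly feasible point and with constants that depend on its margin.

For time-varying constraints, exponential potentials avoid Slater's condition with $\tilde{\mathcal O}(\sqrt T)$ violation [Sinha and Vaze, 2024; Sarkar and Sinha, 2025; Yu *et al.*, 2026]. Our geometric restarts are a discrete relative of that idea. Lekeufack and Jordan [2024] give an optimistic extension and note that it does not yield $\tilde{\mathcal O}(1)$ hard violation for general fixed constraints.

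**Offline methods:** Our step is an inexact proximal method of multipliers [Rockafellar, 1976] with a relative error test [Solodov and Svaiter, 1999]. It is computed by acceleration [Nesterov, 2004; Tseng, 2008] and by dual cutting planes, an idea of Xu [2020] and Usmanova *et al.* [2021]. The lower bound uses Nesterov's chain function, flattened near zero as in [Woodworth and Srebro, 2016].

## 2 Constrained Online Convex Optimization

Let $\boldsymbol g=(g_1,\dots,g_m)^\top$, with Jacobian $\nabla\boldsymbol g$. Norms are Euclidean for vectors and spectral for matrices, and $\Pi$ is the projection onto $\mathcal X_0$. With $f_0=0$, define
$$V_t=\sum_{s=1}^t\|\nabla f_s(x_s)-\nabla f_{s-1}(x_s)\|^2,\qquad 
\mathcal R(t)=\max_{u\in\mathcal X}\sum_{s=1}^t\big(f_s(x_s)-f_s(u)\big).$$
The violation and the hard violation are
$$\mathcal V(t)=\max_i\sum_{s=1}^t g_i(x_s),\qquad 
\mathcal V^+(t)=\sum_{s=1}^t\big[\max_i g_i(x_s)\big]^+\ \ge\ \mathcal V(t).$$

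**Assumption 1.** *The set $\mathcal X_0\subset\mathbb R^d$ is closed and convex with diameter at most $D$, and $\mathcal X\ne\emptyset$.*

**Assumption 2.** *Each $f_t$ is convex. On $\mathcal X_0$, its gradient has norm at most $F$ and is $L$-Lipschitz.*

**Assumption 3.** *Each $g_i$ is convex. On $\mathcal X_0$, the Jacobian has norm at most $G$ and is $H$-Lipschitz.*

This is the setting of Zhang *et al.* [2025], where $L=F$ and $H\le\sqrt m\,G$, with Slater's condition removed. We put $\delta=-\min_{x\in\mathcal X_0}\max_i g_i(x)\ge0$ and $1/0=\infty$.

**Units.** We measure decisions in units of $D$, losses in units of $2FD+LD^2$, and constraints in units of $GD+HD^2$. From now on, therefore,
$$D=L=G=H=1,\qquad F=\tfrac12 .$$
In particular, $V_t-V_{t-1}\le1$. Constants in $\mathcal O(\cdot)$ are absolute unless a subscript says otherwise.

**Cost of a round.** Each round uses the two loss gradients that appear in $V_t$. The constraints are accessed at points of $\mathcal X_0$, not necessarily played points, through one of two kinds of call.

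- A *projection call* evaluates $\boldsymbol g(x)$, one product $\nabla\boldsymbol g(x)^\top\lambda$, and one projection $\Pi$. This is the cost of a round of Optimistic-COCO.
- A *linearized call* evaluates $\boldsymbol g(x)$ and $\nabla \boldsymbol g(x)$. It then minimizes over $\mathcal X_0$ an isotropic quadratic plus a maximum of $m+1$ affine functions. This can cost more arithmetic, but it is still a single first-order query.

## 3 Restart-COCO

Time is divided into *blocks*. Block $n$ has $k_n$ rounds and ends at round $\tau_n=k_1+\dots+k_n$. One decision $y_n$ is played throughout the block. Blocks are grouped into *stages*, and $j_n$ is the stage of block $n$. Write $\nabla_t=\nabla f_t(x_t)$, and set $\nabla_0=0$, $V_0=0$, and $k_i=\tau_i=0$ for $i\le0$.

The basic operation is an approximate proximal step.

**Definition 1.** *Let $P$ be convex, $w\in\mathbb R^d$ and $z\in\mathcal X_0$. A pair $(y,z^+)\in\mathcal X_0^2$ is* admissible *for $(P,w,z)$ if, for all $u\in\mathcal X_0$,*
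$$P(y)-P(u)+\langle w,y-u\rangle\le\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\tfrac14\|y-z\|^2.\tag{1}$$

The algorithm has two versions, each with a penalty $P_n$ and a function $\varepsilon$ that is nonincreasing on $[1,\infty)$. A superscript minus marks the value at the start of a block.

- The *queue version* keeps a vector $\boldsymbol Q\ge\boldsymbol 0$ and uses
$$P_n(x)=\tfrac12\big\|[\boldsymbol Q_n^-+\kappa_n\boldsymbol g(x)]^+\big\|^2,\qquad \varepsilon(k)=\min\Big\{1,\frac{m^4(4+\ln k)^4}{k}\Big\}.$$
- The *hard version* keeps a scalar $\Phi\ge0$ and uses
$$P_n(x)=\Phi_n^-+\kappa_n\big[\max_i g_i(x)\big]^+,\qquad \varepsilon(k)=1/k.$$

Let $c\in(0,1]$ be a small absolute constant, fixed at the end of Section 4.

---

**Algorithm 1** Restart-COCO

**Initialization:** $\alpha\in[0,2]$, $\gamma=2\alpha/3$, $z_1\in\mathcal X_0$, $j_1=1$, $\boldsymbol Q_1^-=\boldsymbol 0$, $\Phi_1^-=0$, $\Theta_0=0$.

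**for** $n=1,2,\dots$ **do**

1. **Set the parameters.** With $v_n=V_{\tau_{n-2}}$, let
$$k_n=\Big\lceil\max\Big\{2,\ j_n^{\gamma},\ \frac{2^{j_n}}{1+v_n}\Big\}\Big\rceil,\qquad s_n=4^{j_n}+j_n^\alpha\sqrt{v_n},\qquad \kappa_n=\frac{c\,k_n}{\varepsilon(k_n)}.$$
2. **Predict the cumulative gradient.**
$$\Theta_n=\sum_{t\le\tau_{n-2}}\nabla_t+(k_{n-1}+k_n)\nabla_{\tau_{n-2}},\qquad \theta_n=\Theta_n-\Theta_{n-1},\qquad w_n=\frac{\theta_n}{160\,s_n}.$$
3. **Take a step.** Compute $(y_n,z_{n+1})$ admissible for $(P_n,w_n,z_n)$.
4. **Update or restart.** Let $\Phi_n=P_n(y_n)$ and, in the queue version, $\boldsymbol Q_n=[\boldsymbol Q_n^-+\kappa_n\boldsymbol g(y_n)]^+$.
   - If $\Phi_n<2$, set $(j_{n+1},\boldsymbol Q_{n+1}^-,\Phi_{n+1}^-)=(j_n,\boldsymbol Q_n,\Phi_n)$.
   - Otherwise, set $(j_{n+1},\boldsymbol Q_{n+1}^-,\Phi_{n+1}^-)=(j_n+1,\boldsymbol 0,0)$.
5. **Play** $y_n$ in every round of block $n$.

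**end for**

---

Steps 1–4 use losses only up to the end of block $n-2$. They are therefore executed while block $n-1$ is being played. For $n=1$ they are executed before the first round.

The parameters reflect the following balance. Reaching stage $j$ earns negative regret of order $4^j$. Blocks of length $k$ raise the regret to about $k^{3/2}\sqrt{V_t}$, but they lower the violation of a stage to order $\varepsilon(k)$. Once $2^j$ exceeds $V_t$, the credit pays for geometrically growing blocks, and the violations of all later stages are summable.

## 4 Main Results

Define
$$\Lambda_\alpha(v)=\sum_{1\le j\le\log_2(2+v)}j^{-2\alpha/3}.$$
As $v\to\infty$, this has order $\log^{1-2\alpha/3}v$ for $\alpha<3/2$ and order $\log\log v$ for $\alpha=3/2$. It is bounded for $\alpha>3/2$.

**Theorem 1.** *Under Assumptions 1–3, the queue version runs with two initial projection calls and at most one projection call per round. For all $t\ge1$,*
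$$\mathcal R(t)=\mathcal O\Big(\sqrt{1+V_t}\,\log^\alpha\big(2+\min\{V_t,1/\delta\}\big)\Big),$$
$$\mathcal V(t)=\mathcal O\Big(\log\big(2+\min\{t,\ 1/\delta,\ m+V_t\}\big)\Big).$$
*If $\alpha>3/2$, then also $\mathcal V(t)=\mathcal O_\alpha(m^4)$, uniformly in $t$ and $\delta\ge0$.*

**Theorem 2.** *Under Assumptions 1–3, the hard version runs with two initial linearized calls and at most one linearized call per round. For all $t\ge1$,*
$$\mathcal R(t)=\mathcal O\big(\sqrt{1+V_t}\,\log^\alpha(2+V_t)\big),\qquad \mathcal V^+(t)=\mathcal O\big(\Lambda_\alpha(V_t)\big).$$

For the lower bound, a *$q$-query algorithm* makes at most $q\ge1$ queries for $(\boldsymbol g(x),\nabla\boldsymbol g(x))$ before its first decision and between any two consecutive decisions. It may query anywhere in $\mathcal X_0$, randomize, and compute without limit. It sees each loss in full after playing. Both versions of Restart-COCO are 2-query algorithms.

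**Theorem 3.** *Let $\alpha\in[0,3/2]$ and $C\ge1$. Suppose a $q$-query algorithm satisfies*
$$\mathbb E\,\mathcal R(t)\le C\sqrt{1+V_t}\,\ln^\alpha(e+V_t)\quad\text{for all }t\tag{2}$$
*on every instance with a fixed sequence of linear losses, in every dimension. Then for every $U\ge U_0(C,\alpha,q)$ and $\delta\in[0,1/U]$, there are such an instance, with $m=1$ and Slater margin $\delta$, and a time $T$ with $V_T\le T\le U$, for which*
$$\mathbb E\,\mathcal V(T)=\Omega\Big(\frac{\Lambda_\alpha(U)}{q^2C^{2/3}}\Big).$$

Taking $\alpha=0$ in Theorem 1 improves both bounds of Zhang *et al.* [2025]. By Theorem 3, the logarithm is then necessary in each of $t$, $1/\delta$ and $V_t$, among algorithms whose regret constant does not depend on $\delta$. Theorem 2 matches Theorem 3 for every $\alpha\le3/2$.

**Remark 1.** Suppose a bound $\bar V\ge V_T$ is known, such as $V_T^{\max}$ or $T$. Divide the losses by $\sqrt{1+\bar V}$ and take $\alpha=0$. The rescaled variation is at most 1. Theorems 1 and 2 then give regret $\mathcal O(\sqrt{1+\bar V})$ with $\mathcal V(T)=\mathcal O(\log 2m)$ and $\mathcal V^+(T)=\mathcal O(1)$, respectively. This removes Slater's condition from the Euclidean result of Qiu *et al.* [2023].

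### Proof of Theorems 1 and 2

The lemmas below apply to both versions unless stated otherwise. Since $j^{4/3}\le2^j$, we have $k_n\le2^{j_n}$. The sequence $s_n$ is nondecreasing, and $k_n$ is nonincreasing within a stage.

Put $h_n=k_{n-1}+k_n$ and $E_0=0$, and define the prediction error
$$E_n=\sum_{t\le\tau_n}\nabla_t-\Theta_n=\sum_{t=\tau_{n-2}+1}^{\tau_n}(\nabla_t-\nabla_{\tau_{n-2}}).$$
If $B_n$ denotes the sum of $\nabla_t$ over block $n$, then
$$B_n=\theta_n+E_n-E_{n-1},\qquad \|E_n\|\le h_n\le2^{j_n+1}.\tag{3}$$

**Lemma 1.** *For every $n$ and every $u\in\mathcal X$,*
$$\Phi_n-\Phi_n^-+\langle w_n,y_n-u\rangle\le\tfrac12\|z_n-u\|^2-\tfrac12\|z_{n+1}-u\|^2-\tfrac14\|y_n-z_n\|^2.\tag{4}$$
*Moreover, $\|w_n\|\le2^{-j_n}$, $\Phi_n\le3$, and $\|z_{n+1}-y_n\|\le\|y_n-z_n\|$.*

*Proof.* In the queue version, $\Phi_n^-=\frac12\|\boldsymbol Q_n^-\|^2$. In both versions, feasibility of $u$ thus gives $P_n(u)\le\Phi_n^-$, and (1) implies (4). By (3), $\|\theta_n\|\le5\cdot2^{j_n}$, which bounds $w_n$. Then (4) gives $\Phi_n\le2+\frac12+\frac12$. The last claim follows from (1) with $u=y_n$. □

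Fix a round $t$. Let $N$ be its block and $J=j_N$ its stage.

#### Constraint Violation

**Lemma 2.** *The rounds of stage $j$ up to time $t$ contribute at most*
$$\frac3c\,\varepsilon\Big(\max\Big\{j^\gamma,\frac{2^j}{1+V_t}\Big\}\Big)$$
*to each sum $\sum_s g_i(x_s)$ in the queue version, and to $\mathcal V^+(t)$ in the hard version.*

*Proof.* Let $a$ be the first block of the stage, and let $b\le N$ be any block of it. In the queue version, $\kappa_n\boldsymbol g(y_n)\le\boldsymbol Q_n-\boldsymbol Q_n^-$ coordinatewise. Within the stage, $\varepsilon(k_n)$ is nondecreasing and the queues are nonnegative. Summation by parts gives
$$\sum_{n=a}^b k_n\boldsymbol g(y_n)\le\frac1c\sum_{n=a}^b\varepsilon(k_n)(\boldsymbol Q_n-\boldsymbol Q_n^-)\le\frac{\varepsilon(k_b)}c\,\boldsymbol Q_b,$$
and $\|\boldsymbol Q_b\|\le\sqrt6<3$. In the hard version, the same calculation applies to $\kappa_n[\max_i g_i(y_n)]^+=\Phi_n-\Phi_n^-$, with $\Phi_b\le3$.

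Since $v_b\le V_t$, we have $k_b\ge\max\{j^\gamma,2^j/(1+V_t)\}$. This proves the bound at the ends of blocks. A sum that stops inside a block is a convex combination of the sums at that block's two ends. □

Split the stages at $j_0=\lfloor\log_2(2+V_t)\rfloor$. For $j>j_0$ we have $2^j/(1+V_t)\ge2^{j-j_0-1}$. The total violation is therefore at most
$$\frac3c\min\Big\{J,\ \ \sum_{j\le j_0}\varepsilon(j^\gamma)+\sum_{i\ge0}\varepsilon(2^i)\Big\}.\tag{5}$$

In the hard version, the second entry equals $\Lambda_\alpha(V_t)+2$, as Theorem 2 requires.

In the queue version, $\varepsilon(k)\le\min\{1,\mathcal O(m^4/\sqrt k)\}$, so the last sum is $\mathcal O(\log2m)$. The first sum is at most $j_0$, and it is $\mathcal O_\alpha(m^4)$ when $\gamma>1$. For Theorem 1 it remains to bound $J$ in terms of $\delta$ and of $t$.

**Lemma 3.** *In the queue version with $\delta>0$, we have $J=\mathcal O(\log(2+1/\delta))$.*

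*Proof.* Let $\boldsymbol g(\hat x)\le-\delta\boldsymbol 1$ and $\sigma=\min\{1,c\delta\}$, so that $\sigma\le\kappa_n\delta$. We show that a stage $j$ with $2^{-j}\le\sigma/2$ never ends.

If $\nu=[\boldsymbol Q-\sigma\boldsymbol 1]^+\ne0$, then
$$\|\boldsymbol Q\|^2\ge\sum_{i:\nu_i>0}(\nu_i+\sigma)^2\ge(\|\nu\|+\sigma)^2.$$
Consequently, whenever $\|\boldsymbol Q_n^-\|\ge1$,
$$P_n(\hat x)\le\tfrac12(\|\boldsymbol Q_n^-\|-\sigma)^2\le\Phi_n^--\sigma/2.$$

Let $W_n=\Phi_n+\frac12\|z_{n+1}-\hat x\|^2$ for the blocks of stage $j$. If $\|\boldsymbol Q_n^-\|<1$, as in the first block, then (4) gives $W_n\le3/2$. Otherwise, (1) at $u=\hat x$ gives $W_n\le W_{n-1}-\sigma/2+\|w_n\|\le W_{n-1}$. By induction, $\Phi_n\le3/2$ throughout the stage. □

#### Regret Analysis

The next lemma contains the credit earned by restarts.

**Lemma 4.** $\quad\mathcal R(t)\le450\big(1+J^\alpha\sqrt{V_t}\big)-16\cdot4^J.$

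*Proof.* Fix $u\in\mathcal X$ and let $Y=J^\alpha\sqrt{V_t}$, so that $s_N\le4^J+Y$. Put $p_n=\|y_{n+1}-y_n\|$ for $n\ge1$, and $p_0=p_{-1}=0$.

Complete block $N$, extending the loss sequence if necessary. This changes the regret against $u$ by at most $k_N/2$. By convexity, (3) and summation by parts, the regret against $u$ at time $t$ is at most
$$\frac{k_N}2+\sum_{n\le N}\langle B_n,y_n-u\rangle\le\frac52\,2^J+\sum_{n\le N}\langle\theta_n,y_n-u\rangle+\sum_{n<N}\|E_n\|\,p_n.\tag{6}$$

*Step 1: the proximal terms.* Lemma 1 gives $p_n\le\|y_{n+1}-z_{n+1}\|+\|y_n-z_n\|$. Hence
$$\sum_{n<N}s_np_n^2\le4\sum_{n\le N}s_n\|y_n-z_n\|^2.$$
Multiply (4) by $160s_n$ and sum. Since $s_n$ is nondecreasing and $D=1$,
$$\sum_{n\le N}\langle\theta_n,y_n-u\rangle\le80s_N-10\sum_{n<N}s_np_n^2+160\sum_{n\le N}s_n(\Phi_n^--\Phi_n).\tag{7}$$

*Step 2: the credit.* Let $a,\dots,b$ be the blocks of stage $j$ with index at most $N$. Since $\Phi_a^-=0$ and $\Phi_n<2$ for $a\le n<b$,
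$$\sum_{n=a}^b s_n(\Phi_n^--\Phi_n)=\sum_{n=a}^{b-1}(s_{n+1}-s_n)\Phi_n-s_b\Phi_b\le2(s_b-s_a)-s_b\Phi_b.$$
For $j<J$ we have $\Phi_b\ge2$, so this is at most $-2s_a\le-2\cdot4^j$. For $j=J$ it is at most $2Y$. Thus
$$\sum_{n\le N}s_n(\Phi_n^--\Phi_n)\le2Y-\tfrac23(4^J-4).\tag{8}$$

*Step 3: the prediction errors.* Let $\Delta_n=V_{\tau_n}-V_{\tau_{n-2}}$. Smoothness gives
$$\|\nabla_s-\nabla_{s-1}\|\le\|\nabla f_s(x_s)-\nabla f_{s-1}(x_s)\|+\|x_s-x_{s-1}\|,$$
where $x_0=x_1$. By Cauchy–Schwarz,
$$\|E_n\|\le h_n\big(\sqrt{h_n\Delta_n}+p_{n-2}+p_{n-1}\big).$$
Young's inequality then yields
$$\|E_n\|p_n\le\frac{h_n^3\Delta_n}{8s_n}+2s_np_n^2+h_n\big(\tfrac12p_{n-2}^2+\tfrac12p_{n-1}^2+p_n^2\big).$$
For $\max\{1,n-2\}\le i\le n$ we have $h_n\le2^{j_i+3}\le4s_i$. Therefore
$$\sum_{n<N}\|E_n\|p_n\le10\sum_{n<N}s_np_n^2+\sum_{n<N}\frac{h_n^3\Delta_n}{8s_n}.\tag{9}$$
We split the last sum into two groups.

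- Suppose $V_{\tau_{n-3}}<2^{j_n}$. Three blocks add at most $3\cdot2^{j_n}$ to the variation, so $V_{\tau_n}\le4\cdot2^J$. Each round occurs in at most two of the $\Delta_n$, so these $\Delta_n$ sum to at most $8\cdot2^J$. Since $h_n^3/(8s_n)\le2^J$, this group contributes at most $8\cdot4^J$.
- Suppose $V_{\tau_{n-3}}\ge2^{j_n}$. Then $k_{n-1},k_n\le2j_n^\gamma$ and $V_{\tau_n}\le3v_n$. The $n$th term is at most
$$8J^\alpha\Delta_n/\sqrt{v_n}\le24J^\alpha\big(\sqrt{V_{\tau_n}}-\sqrt{V_{\tau_{n-2}}}\big).$$
Since $\tau_{N-1}\le t$, this group contributes at most $48Y$.

Combining (6)–(9), the movement terms cancel and
$$\mathcal R(t)\le\Big(\frac54+80+8-\frac{320}3\Big)4^J+448Y+\frac{1280}3 .$$
This implies the claim. □

If $2^J\le2+V_t$, Lemma 4 gives $\mathcal R(t)=\mathcal O(\sqrt{1+V_t}\log^\alpha(2+V_t))$. Otherwise $J^\alpha\sqrt{V_t}\le J^22^{J/2}$, and Lemma 4 bounds $\mathcal R(t)$ by an absolute constant. For the queue version, Lemma 3 also lets us replace $J$ by $\mathcal O(\log(2+1/\delta))$. This proves both regret bounds.

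Finally, $\mathcal R(t)\ge-t/2$ and $V_t\le t$. Lemma 4 gives $16\cdot4^J\le t/2+450(1+J^2\sqrt t)$, so $J=\mathcal O(\log(2+t))$. With (5) and Lemma 3, this completes the violation bounds.

#### Computing the Steps

It remains to fit Step 3 of the algorithm into one call per round. We first adapt the accelerated method to Definition 1.

**Lemma 5.** *Suppose $\hat P(\cdot\,;x')$ is convex and, for some $M>0$ and all $x,x'\in\mathcal X_0$,*
$$\hat P(x;x')\le P(x)\le\hat P(x;x')+\tfrac M2\|x-x'\|^2.$$
*Then an admissible pair can be found in $r=\lceil\sqrt{8M}\rceil$ iterations. Each minimizes one model $\hat P$ plus an isotropic quadratic over $\mathcal X_0$.*

*Proof.* Let $\Psi(x)=P(x)+\langle w,x\rangle+\frac14\|x-z\|^2$. Put $A_i=i^2/r^2$, $a_i=A_i-A_{i-1}$ and $\mu_i=(1+A_i)/2$. Starting from $y^0=z^0=z$, compute
$$x^i=\frac{A_{i-1}y^{i-1}+a_iz^{i-1}}{A_i},\qquad z^i=\arg\min_{x\in\mathcal X_0}\Big\{a_i\Psi_i(x)+\frac{\mu_{i-1}}2\|x-z^{i-1}\|^2\Big\},$$
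$$y^i=\frac{A_{i-1}y^{i-1}+a_iz^i}{A_i},$$
where $\Psi_i$ is $\Psi$ with $P$ replaced by $\hat P(\cdot\,;x^i)$.

We have $Ma_i^2/A_i\le4M/r^2\le\mu_{i-1}$, and the objective defining $z^i$ is $\mu_i$-strongly convex. For every $u\in\mathcal X_0$, these two facts give, in turn,
$$\begin{aligned}A_i\Psi(y^i)-A_{i-1}\Psi(y^{i-1})&\le a_i\Psi_i(z^i)+\tfrac{\mu_{i-1}}2\|z^i-z^{i-1}\|^2\\&\le a_i\Psi(u)+\tfrac{\mu_{i-1}}2\|u-z^{i-1}\|^2-\tfrac{\mu_i}2\|u-z^i\|^2.\end{aligned}$$
Summing yields $\Psi(y^r)\le\Psi(u)+\frac14\|u-z\|^2-\frac12\|u-z^r\|^2$, which is (1) for $(y^r,z^r)$. □

For the queue penalty, drop the block index and write $\lambda(x)=[\boldsymbol Q^-+\kappa\boldsymbol g(x)]^+$. This map is $\kappa$-Lipschitz and has norm at most 2 on $\mathcal X$, so $\|\lambda(x)\|\le2+\kappa$ on $\mathcal X_0$. Hence $\nabla P=\kappa\nabla\boldsymbol g^\top\lambda$ is Lipschitz with constant
$$M=2\kappa(\kappa+1).\tag{10}$$
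With the tangent plane as model, each iteration of Lemma 5 is a projection call. For large $\kappa$ we use a faster method, proved in the Appendix.

**Lemma 6.** *For the queue penalty with $\kappa\ge1$, $\|\boldsymbol Q^-\|\le2$ and $\|w\|\le\frac12$, an admissible pair can be found with at most $C_0m^2\sqrt\kappa\,\ln^2(e\kappa)$ projection calls, where $C_0$ is absolute.*

Write $k=k_n$ and $\kappa=\kappa_n$. For $n\ge2$ we have $j_n\le j_{n-1}+1$ and $v_n\ge v_{n-1}$, so $k\le3k_{n-1}$. After reserving one call for $\boldsymbol g(y_n)$, block $n-1$ has $k_{n-1}-1\ge\max\{1,k/6\}$ calls left. Lemma 5 fits this budget whenever $\sqrt{8M}\le k/12$.

In the hard version, linearize each $g_i$ inside the maximum. Then $M=\kappa=ck^2$, which fits for small $c$.

In the queue version, (10) gives an absolute $c'\in(0,1]$ such that Lemma 5 fits whenever $\kappa\le c'k$. Take $c\le c'^2$. If $\kappa>c'k$, then $1/k\le\varepsilon(k)<c'$, and hence
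$$1<\kappa=\frac{ck^2}{m^4(4+\ln k)^4}.$$
Lemma 6 then uses at most $4C_0\sqrt c\,k$ calls, which is at most $k/6$ for small $c$.

Since $k_1=2$, the initialization takes two calls. This proves Theorems 1 and 2. □

## 5 Lower Bound

We prove Theorem 3. The losses successively reward new directions. Each direction is tied to a hidden chain of coordinates, which is too long to discover while the reward lasts. The comparator can move along the whole chain, but the learner must incur violation to collect the reward.

### Construction

Let $\gamma=2\alpha/3\le1$, $\Gamma=(96C)^{2/3}$ and $N=\lfloor\sqrt U\rfloor$. For $b\le N$, set
$$\ell_b=\lceil\Gamma\ln^\gamma(eb)\rceil,\qquad n_b=2(q+1)\ell_b.$$
Episode $b$ has $2\ell_b$ rounds. The total number of rounds $T$ is at most $U$ when $U$ is large.

For each pair $(b,i)$ with $0\le i\le n_b$, reserve a separate group of $d_0$ coordinates. Draw a standard basis vector $\boldsymbol e_{b,i}$ uniformly from that group, independently across pairs. Let $\mathcal X_0$ be the ball of radius $\frac12$ about the origin. Define
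$$\xi_{b,0}(x)=\langle \boldsymbol e_{b,0},x\rangle/\sqrt{n_b},\qquad \xi_{b,i}(x)=\langle \boldsymbol e_{b,i},x\rangle\quad(i\ge1).$$
For a small $\eta>0$, let
$$h(x)=\frac18\sum_{b=1}^N\sum_{i=1}^{n_b}\big([\xi_{b,i-1}(x)-\xi_{b,i}(x)-2\eta]^+\big)^2,\qquad g=h-\delta.$$
The linear map that lists the differences $\xi_{b,i-1}-\xi_{b,i}$ has norm at most 2. So $h$ is convex and 1-smooth, with $h(0)=0$ and $\nabla h(0)=0$. Assumption 3 holds, and the Slater margin is exactly $\delta$.

In episode $b$, the loss is $f_t(x)=-a_t\langle \boldsymbol e_{b,0},x\rangle$, where $2\ell_ba_t$ runs through
$$1,2,\dots,\ell_b,\ell_b-1,\dots,1,0.$$
Over the episode, the $a_t$ sum to $\ell_b/2$ and the variation grows by $1/(2\ell_b)$. We call $-f_t$ the reward. Expectations below include the random instance, and (2) still holds after this averaging.

### Reward Requires Violation

Let $Z_b$ be the sum of $\mathbb E\,h(x_t)$ over episode $b$.

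**Lemma 7.** *For suitable $\eta$ and $d_0$, and every $b\le N$, the learner's expected reward in the first $b$ episodes is at most*
$$1+4(q+1)\,\ell_b^{3/2}\sum_{i\le b}\sqrt{Z_i}.$$

*Proof.* Count each decision as one more query, and pad with dummy queries so that episode $b$ has exactly $n_b$ of them. Declare $\boldsymbol e_{b,0}$ *released* at the start of episode $b$. Declare $\boldsymbol e_{b,i}$ released just after the episode's $i$th query is submitted.

Consider a modified run in which each query is answered using only those terms of $h$ whose two vectors have been released. In this run, each query is independent of the vectors that are unreleased when it is submitted. A point of $\mathcal X_0$ has at most $\eta^{-2}$ coordinates exceeding $\eta$ in absolute value. By a union bound, with probability tending to 1 as $d_0\to\infty$, every query $x$ has $|\langle \boldsymbol e,x\rangle|\le\eta$ for all such vectors $\boldsymbol e$.

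Each omitted term involves two vectors that were unreleased at submission. On the event above, its value and gradient therefore vanish, so the modified and true runs coincide.

On the same event, $\xi_{b,n_b}(x_t)\le\eta$ throughout episode $b$. Telescoping along the chain and applying Cauchy–Schwarz gives
$$\xi_{b,0}(x_t)\le\sqrt{8n_bh(x_t)}+(2n_b+1)\eta.$$
Choose $\eta$ small and then $d_0$ large. By Jensen's inequality,
$$\mathbb E\langle \boldsymbol e_{b,0},x_t\rangle\le n_b\sqrt{8\,\mathbb E\,h(x_t)}+1/T.$$
Since $0\le a_t\le\frac12$, Cauchy–Schwarz bounds the expected reward of episode $b$ by $4(q+1)\ell_b^{3/2}\sqrt{Z_b}+\ell_b/T$. Sum over the episodes, using that $\ell_b$ is nondecreasing. □

### Proof of Theorem 3

At the end of episode $b$, compare with
$$u_b=\frac1{\sqrt{8b}}\sum_{i\le b}\Big(\boldsymbol e_{i,0}+\frac1{\sqrt{n_i}}\sum_{l=1}^{n_i}\boldsymbol e_{i,l}\Big).$$
This point has norm $\frac12$ and $h(u_b)=0$, so it is feasible. Its reward is $\sum_{i\le b}\ell_i/(2\sqrt{8b})$.

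We have $\ell_i\ge\ell_b/2$ for $i\ge\sqrt b$. Hence this reward is at least $(b-\sqrt b)\ell_b/(4\sqrt{8b})$, and the variation $V$ at the end of episode $b$ is at most $\sqrt b/2+b/\ell_b$. Also $V\le b/2$. So for all $b\ge b_0(C,\alpha)$, the reward of $u_b$ is at least $\ell_b\sqrt b/12$, and
$$1+V\le4b/\ell_b,\qquad \ln(e+V)\le\ln(eb),\qquad 1\le\ell_b\sqrt b/48.$$
By (2), the expected regret at that time is at most
$$2C\sqrt{b/\ell_b}\,(\ell_b/\Gamma)^{3/2}=\ell_b\sqrt b/48.$$
Comparing with Lemma 7 gives
$$\frac1b\sum_{i\le b}\sqrt{Z_i}\ge\frac1{96(q+1)\sqrt{b\,\ell_b}}\qquad(b_0\le b\le N).$$

Hardy's inequality [Hardy *et al.*, 1952] states that $\sum_b\big(\frac1b\sum_{i\le b}r_i\big)^2\le4\sum_b r_b^2$ for every nonnegative sequence $(r_b)$. With $r_b=\sqrt{Z_b}$, it yields, for large $U$,
$$\sum_{b\le N}Z_b\ge\frac1{4\cdot96^2(q+1)^2}\sum_{b=b_0}^N\frac1{b\,\ell_b}=\Omega\Big(\frac1{q^2\Gamma}\int_1^{\ln N}s^{-\gamma}\,ds\Big)=\Omega\Big(\frac{\Lambda_\alpha(U)}{q^2C^{2/3}}\Big).$$
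Here we used that the integral diverges, because $\gamma\le1$. Finally,
$$\mathbb E\,\mathcal V(T)=\sum_bZ_b-\delta T\ge\sum_bZ_b-1,$$
and the subtracted 1 is negligible for large $U$. Some realization of the instance attains at least this average. □

## 6 Conclusion

For a fixed number of smooth constraints, we determined the violation that accompanies anytime $\mathcal O(\sqrt{1+V_t})$ regret with a margin-independent constant. It is logarithmic in the smallest of the time, the variation and the inverse Slater margin. Without Slater's condition, a factor $\log^\alpha(2+V_t)$ in the regret permits constant violation exactly when $\alpha>3/2$.

The lower bound uses high dimension and a per-round cap on queries. We have not optimized constants or run experiments. The best dependence on $m$ with projection calls remains open.

## Appendix: Proof of Lemma 6

We give a test that certifies admissibility, and then search the dual space until the test succeeds.

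Let $\beta=5\kappa^2$ and $\Psi(x)=P(x)+\langle w,x\rangle+\frac12\|x-z\|^2$. This function is 1-strongly convex, and it is $\beta$-smooth by (10). Let $x^\circ$ be its minimizer over $\mathcal X_0$, and put
$$\lambda^\circ=\lambda(x^\circ),\qquad\rho=\|z-x^\circ\|,\qquad\zeta=\rho/(30\beta).$$
Comparison with a feasible point gives $P(x^\circ)\le3$, so $\|\lambda^\circ\|\le\sqrt6$.

**The test.** Given $x\in\mathcal X_0$, compute
$$y=\Pi\big(x-\nabla\Psi(x)/\beta\big),\qquad\chi=\beta(x-y)+\nabla\Psi(y)-\nabla\Psi(x).$$
The test succeeds if $\|\chi\|\le\frac12\|y-z\|$.

The vector $\chi$ is a subgradient at $y$ of $\Psi$ restricted to $\mathcal X_0$. With $\tilde z=y-\chi$, the left side of (1) is therefore at most
$$\langle z-\tilde z,y-u\rangle=\tfrac12\|z-u\|^2-\tfrac12\|\tilde z-u\|^2-\tfrac12\|y-z\|^2+\tfrac12\|\chi\|^2.$$
So if the test succeeds, $(y,\Pi(\tilde z))$ is admissible.

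The map $x\mapsto y$ is 2-Lipschitz and fixes $x^\circ$. Hence
$$\|y-x^\circ\|\le2\|x-x^\circ\|,\qquad \|\chi\|\le2\beta\|x-y\|\le6\beta\|x-x^\circ\|.$$
If $\|x-x^\circ\|\le2\zeta$, then $\|\chi\|\le0.4\rho\le\frac12(\rho-4\zeta)\le\frac12\|y-z\|$, and the test succeeds.

First run the test at $x=z$. If it fails, then $\rho>0$. Strong convexity gives $\|y-x^\circ\|\le\|\chi\|$, so the computable number $\bar\rho=\|z-y\|+\|\chi\|$ satisfies $\rho\le\bar\rho\le9\beta\rho$.

**The dual region.** Put $\omega=\zeta/(8\kappa\beta^2)$, and define
$$\mathcal D=\{\lambda\ge0:\ \|\lambda\|\le4,\ \|\lambda-\lambda(z)\|\le2\kappa\bar\rho\},\qquad 
\mathcal T=\{\lambda^\circ+\nu:\ \nu\ge0,\ \|\nu\|\le\omega\}.$$
Since $\|\lambda^\circ-\lambda(z)\|\le\kappa\rho$ and $\omega\le\rho\le1$, we have $\mathcal T\subseteq\mathcal D$.

For $\lambda\in\mathcal D$, let $x_\lambda$ minimize
$$\varphi_\lambda(x)=\kappa\lambda^\top\boldsymbol g(x)+\langle w,x\rangle+\tfrac12\|x-z\|^2$$
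over $\mathcal X_0$. The optimality conditions show that $x_{\lambda^\circ}=x^\circ$. Adding the strong convexity inequalities of $\varphi_\lambda$ and $\varphi_{\lambda^\circ}$ at their minimizers gives
$$\|x_\lambda-x^\circ\|^2\le-\kappa\langle\lambda-\lambda^\circ,\boldsymbol g(x_\lambda)-\boldsymbol g(x^\circ)\rangle,\quad\text{hence}\quad\|x_\lambda-x^\circ\|\le\kappa\|\lambda-\lambda^\circ\|.\tag{11}$$
In particular, $\|z-x_\lambda\|\le\rho+3\kappa^2\bar\rho\le28\kappa^2\beta\rho$.

The function $\varphi_\lambda$ is 1-strongly convex and $(1+4\kappa)$-smooth. Apply Lemma 5 with penalty $4\varphi_\lambda$ and zero linear term. By (1) at $u=x_\lambda$, one application halves the distance to $x_\lambda$, using $\mathcal O(\sqrt\kappa)$ calls. Starting at $z$ and repeating $\mathcal O(\ln(e\kappa))$ times, we obtain $\tilde x$ with
$$\|\tilde x-x_\lambda\|\le\zeta/(2\kappa^2).$$
The number of repetitions does not depend on the unknown $\rho$.

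**A failed test gives a cut.** Suppose the test fails at $\tilde x$. Then $\|x_\lambda-x^\circ\|>\zeta$, so (11) gives $r:=\|\lambda-\lambda^\circ\|>\zeta/\kappa$. Let
$$a=\boldsymbol Q^-+\kappa\boldsymbol g(\tilde x)-\lambda,\qquad a^\circ=\boldsymbol Q^-+\kappa\boldsymbol g(x^\circ)-\lambda^\circ.$$
Since $\kappa\|\boldsymbol g(\tilde x)-\boldsymbol g(x_\lambda)\|\le r/2$, (11) implies
$$\langle a-a^\circ,\lambda-\lambda^\circ\rangle\le-r^2/2,\qquad\|a-a^\circ\|\le(\kappa^2+\tfrac32)r\le\beta r/2.$$
Compute $\lambda'=[\lambda+a/\beta^2]^+$. By complementarity, $\lambda^\circ=[\lambda^\circ+a^\circ/\beta^2]^+$. Because $[\cdot]^+$ is nonexpansive,
$$\|\lambda'-\lambda^\circ\|\le r\sqrt{1-\tfrac3{4\beta^2}}\le r-\frac{3r}{8\beta^2}.$$
As $\omega<r/(8\beta^2)$, every $\mu\in\mathcal T$ is strictly closer to $\lambda'$ than to $\lambda$. Therefore $\langle\lambda'-\lambda,\mu-\lambda\rangle>0$ on $\mathcal T$. This is a computable halfspace through $\lambda$ that contains $\mathcal T$.

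**Counting calls.** Run the ellipsoid method from the ball of radius $2\kappa\bar\rho$ about $\lambda(z)$, using bisection if $m=1$. If the center lies outside $\mathcal D$, cut with a violated defining inequality of $\mathcal D$. Otherwise, compute $\tilde x$, run the test, and use the cut above if it fails.

Each central cut multiplies the volume by at most $\exp(-1/(2m+2))$, by the standard ellipsoid volume bound. Every ellipsoid contains $\mathcal T$. The initial volume exceeds that of $\mathcal T$ by the factor $(4\kappa\bar\rho/\omega)^m=(e\kappa)^{\mathcal O(m)}$. The test therefore succeeds within $\mathcal O(m^2\ln(e\kappa))$ iterations. Each iteration uses $\mathcal O(\sqrt\kappa\ln(e\kappa))$ calls. □

The ellipsoid updates take $\mathcal O(m^4\ln(e\kappa))$ arithmetic operations in total. Restart-COCO invokes Lemma 6 only when $k>m^4(4+\ln k)^4$, so these updates add $\mathcal O(k)$ operations to a block of length $\Omega(k)$.
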